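\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bV}{\mathbb V}
\newcommand{\bH}{\mathbb H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Stochastic Hamilton--Jacobi--Bellman equations with degenerate jumps: Non-uniqueness of Sobolev solutions and a critical jump intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
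\maketitle

\begin{abstract}
We consider the stochastic Hamilton--Jacobi--Bellman equation
\[
-dV=\Big\{\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2V)+\sigma_d\cdot D\Phi+\cN(t,V,\Phi,\Psi)\Big\}dt-\Phi\,dW_d-\int_E\Psi\,\tilde\mu(de,dt),\qquad V(T)=h,
\]
in which $\cN$ contains the composition of $V+\Psi$ with the jump map $\phi(x)=x+g(t,e,x)$. The Sobolev theory of Meng, Dong, Shen and Tang requires the Jacobian of $\phi$ to be bounded away from zero. We examine how far this can be relaxed in the super-parabolic case with bounded coefficients and uncontrolled $\sigma$ and $g$. For injective jump maps in dimension $n\ge3$, weak solutions exist and are unique if the reciprocal Jacobian is dominated by a constant plus a fixed $L^{n/2}$ function. No smaller exponent suffices: when the Jacobian vanishes at one point to an order greater than two, a linear equation with zero data can have infinitely many weak solutions. For $H^1$ terminal data, solutions with one more derivative exist and are unique under a trace inequality with a small constant, without any invertibility. The smallness cannot be removed. For a linear equation in a Poisson filtration and an explicit $C^\infty$ homeomorphism of the plane, the problem in this stronger class is well posed exactly when the jump intensity is less than $1/\ln4$. Existence fails at that value, and uniqueness fails above it.
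\end{abstract}

\textbf{Keywords}: Stochastic HJB equation; Backward stochastic partial differential equation; Poisson jumps; Non-uniqueness; Trace inequality

\section{Introduction}

When the coefficients of a control problem are random, dynamic programming leads to a backward stochastic partial differential equation (BSPDE), the stochastic Hamilton--Jacobi--Bellman (HJB) equation of Peng \cite{Pe}. Meng, Dong, Shen and Tang \cite{MDST} extended this theory to Poisson jumps and recursive costs. Their Theorem 5.5 asserts that, under a non-degeneracy condition, the equation has a unique weak solution $(V,\Phi,\Psi)$, with $V$ in $H^1$ and $\Phi,\Psi$ in $L^2$. Among its hypotheses is their Assumption 2.4: the jump map $\phi(x)=x+g$ is a homeomorphism with a Lipschitz inverse, and
\begin{equation}\label{eq:old}
|\det D\phi|\ge c>0 .
\end{equation}
(We use the numbering of the arXiv version.) Nothing in the control problem itself calls for \eqref{eq:old}, which excludes, for instance, a jump that resets one coordinate of the state.

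Invertibility conditions of this kind are customary in the Sobolev theory of equations with jumps; see Chen and Tang \cite{CT} for backward equations and Gy\"ongy and Wu \cite{GW} for forward ones. More recently, Meng and Zhang \cite{MZ} studied weak and strong solutions of backward integro-differential equations by the variational method, and Liang and Meng \cite{LM} developed viscosity solutions of the stochastic HJB equation with jumps. For indefinite linear-quadratic problems, Ding, Wen, Xiong and Zhang \cite{DWXZ} solved the stochastic Riccati equation with no invertibility condition on the jumps. One might therefore expect \eqref{eq:old} to be merely technical. To our knowledge, no counterexample to uniqueness in its absence has been given.

This paper shows that \eqref{eq:old} can be weakened but not dropped, and locates the limits. There are three results.
\begin{enumerate}
\item \emph{Well-posedness} (Theorem \ref{thm:wp}). Under Assumption \ref{ass} below, and for injective jump maps, \eqref{eq:old} can be replaced by a Hardy-type inequality for $1/|\det D\phi|$ with a small constant. For $H^1$ terminal data, a trace inequality with a small constant gives a unique \emph{strong} solution, with $V$ in $H^2$ and $\Phi,\Psi$ in $H^1$. The second condition needs no injectivity, and it is automatic in dimension one.
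\item \emph{Non-uniqueness of weak solutions} (Theorem \ref{thm:weak}). Let $\phi(x)=|x|^{m-1}x$ near the origin, with $n(m-1)>2$. At every jump intensity, a linear equation with zero data has an infinite-dimensional space of weak solutions. All hypotheses of \cite[Theorem 5.5]{MDST} hold except Assumption 2.4, which fails at one point. For $n\ge2$, the equation is well posed when $n(m-1)<2$.
\item \emph{A critical intensity for strong solutions} (Theorem \ref{thm:crit}). Let $n=2$ and $\phi(x)=e^{-1/|x|^2}x/|x|$ near the origin. The same linear equation, in the Poisson filtration, is well posed in the strong class if and only if the jump intensity is less than $1/\ln4$. Above this value it has a nonzero, nonnegative strong solution with zero data.
\end{enumerate}
With zero data the value function is zero, so the solutions in the last two results are spurious. They exist because a solution of a BSPDE may depend on the jump times. It can then live on rare bursts of jumps, during which $\phi$ compresses it so strongly that its Sobolev norms stay square integrable.

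The positive results use established methods: the continuation argument of \cite{MDST}, energy estimates at two levels of regularity as in \cite{DM,MZ}, and conditions of trace and Kato type \cite{AS,Ma}. The main contribution is the two constructions. Both reduce a backward equation to deterministic equations between jumps, as Confortola, Fuhrman and Jacod \cite{CFJ} do in finite dimensions. The first controls a loss of derivatives with Gevrey functions, as in Tychonoff's example \cite{Ty}. The second is modelled on the eigenvectors of a weighted backward shift \cite{Sh}. Its threshold recalls that of Baras and Goldstein \cite{BG} for the inverse-square potential, although here all coefficients are smooth and bounded.

Section 2 formulates the equation, and Section 3 proves the positive results. Sections 4 and 5 contain the two constructions. Section 6 lists what remains open.

\section{Notations and problem formulation}

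\subsection{Notations}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion. Let $\mu$ be an independent Poisson random measure on $(0,\infty)\times E$, where $E$ is a standard Borel space, with characteristic measure $\nu$ and intensity $\lambda:=\nu(E)\in(0,\infty)$. Its compensated version is $\tilde\mu$. As in \cite[Section 5.2]{MDST}, predictability refers to the augmented filtration $\mathbb G=(\mathscr G_t)$ generated by $W_d$ and $\mu$.

For a separable Hilbert space $\bH$, let $M^2(\bH)$ be the space of predictable $\bH$-valued processes that are square integrable on $[0,T]\times\Omega$, and put $M^{\nu,2}(\bH)=M^2(L^2(\nu;\bH))$. In these spaces a c\`adl\`ag process is identified with its left limit. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\R^n)$, and $\|\cdot\|_k$ for the norm of $H^k$. Let $\Gamma_s$ be the centred Gaussian density with covariance $sI$. The kernel of $(\beta-\Delta)^{-1}$ is
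\[
G_\beta(|x|)=\int_0^\infty e^{-\beta s}\Gamma_{2s}(x)\,ds .
\]

\subsection{The stochastic HJB equation}

The state equation is
\[
dX=b(t,X,u)\,dt+\sigma(t,X)\,dW+\int_Eg(t,e,X(t-))\,\tilde\mu(de,dt),
\]
and the recursive cost has generator $f$, jump weight $l(t,e)$ and terminal value $h$. Write $\sigma=(\hat\sigma,\sigma_d)$, where $\sigma_d$ is the last column, and put $\phi_{t,e}(x)=x+g(t,e,x)$. The equation of \cite[Section 5.2]{MDST} is
\begin{equation}\label{eq:hjb}
-dV=\{\mathcal L(t,V,\Phi)+\cN(t,V,\Phi,\Psi)\}dt-\Phi\,dW_d-\int_E\Psi\,\tilde\mu(de,dt),\qquad V(T)=h .
\end{equation}
Here $\mathcal L(t,y,z)=\frac12\operatorname{tr}(\sigma\sigma^\top D^2y)+\sigma_d\cdot Dz$ and, with $\mathbf e_d$ the last basis vector of $\R^d$,
\begin{align*}
\cN(t,y,z,r)={}&\int_E\big[(y+r_e)\circ\phi_{t,e}-y-r_e-g\cdot Dy\big]\nu(de)\\
&+\inf_{u\in U}\Big\{b\cdot Dy+f\Big(t,x,u,y,\sigma^\top Dy+z\mathbf e_d,\int_E\big[(y+r_e)\circ\phi_{t,e}-y\big]l(t,e)\nu(de)\Big)\Big\}.
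\end{align*}

\begin{ass}\label{ass}
The coefficients are predictable in $(t,\omega)$ and jointly measurable.
\begin{enumerate}
\item[(i)] The functions $b,\sigma,g,l$ are bounded. The functions $\sigma$ and $g$ do not depend on the control and are uniformly Lipschitz in $x$. Moreover $\hat\sigma\hat\sigma^\top\ge\alpha I$ for some $\alpha>0$.
\item[(ii)] The set $U$ is a compact metric space, and $b,f$ are continuous in $u$. The function $f$ is uniformly Lipschitz in its last three arguments, with constant $L$ in the last one, and $f_0:=\sup_u|f(\cdot,\cdot,u,0,0,0)|\in M^2(L^2)$.
\end{enumerate}
We put $\gamma=1+L\sup|l|$.
\end{ass}

The following conditions replace \eqref{eq:old}. Each is required for some constant $\beta>0$, almost all $(t,\omega,e)$ and all $w\in C_c^\infty(\R^n)$.
\begin{enumerate}
\item[(J$_\kappa$)] The maps $\phi_{t,e}$ are injective, and
\[
\int_{\R^n}q(t,x)w(x)^2dx\le\kappa\big(\|Dw\|^2+\beta\|w\|^2\big),\qquad q(t,x):=\int_E\frac{\nu(de)}{|\det D\phi_{t,e}(x)|}.
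\]
\item[(T$_\kappa$)] $\ \lambda\|w\circ\phi_{t,e}\|^2\le\kappa\big(\|Dw\|^2+\beta\|w\|^2\big)$.
\end{enumerate}
Under (J$_\kappa$) the Jacobian is nonzero almost everywhere. By the area formula, preimages of null sets are then null, so composition with $\phi_{t,e}$ is defined on Lebesgue classes. Under (T$_\kappa$) we define $w\circ\phi_{t,e}\in L^2$ for $w\in H^1$ by continuous extension.

\begin{defn}
A \emph{weak solution} is a triplet in $M^2(H^1)\times M^2(L^2)\times M^{\nu,2}(L^2)$ that satisfies the integral form of \eqref{eq:hjb} when tested against each $w\in H^1$, the integral of $w\,\cN$ over $[0,T]\times\R^n$ being almost surely absolutely convergent. A \emph{strong solution} is a triplet in $M^2(H^2)\times M^2(H^1)\times M^{\nu,2}(H^1)$ that satisfies \eqref{eq:hjb} in $L^2$.
\end{defn}

The first class is that of \cite[Definition 5.2]{MDST}.

\subsection{A model equation}

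All our examples have a single mark and no control. The state solves $dX=dB+g(X(t-))\,dN$, where $g$ is deterministic, $B$ is an $n$-dimensional Brownian motion, and $N$ is a Poisson process of intensity $\lambda$. Its jump times are $\tau_1<\tau_2<\cdots$, and $\tau_0=0$. Thus $\sigma=(I,0)$ and $b=\lambda g$. We take $h=0$, $l=0$ and $f=f(t,\omega,x)$, so that $\alpha=\gamma=1$.

For this model, data and solutions are taken to be adapted to the filtration of $N$, and $\Phi=0$. Multiply $V,\Psi,f$ by $e^{-\lambda t}$, which preserves all the spaces above, and introduce the \emph{post-jump value} $P(t)=V(t-)+\Psi(t)$. Then \eqref{eq:hjb} becomes
\begin{equation}\label{eq:model}
-dV=\big\{\tfrac12\Delta V+\lambda P\circ\phi+f\big\}dt-\big(P-V(t-)\big)dN,\qquad V(T)=0 .
\end{equation}
That is, $-(\partial_t+\frac12\Delta)V=\lambda P\circ\phi+f$ between jumps, and $V(\tau_k)=P(\tau_k)$ for $k\ge1$.

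Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $[0,\frac12]$ and $\chi=1$ on $[1,\infty)$. The jump maps of Sections 4 and 5 have the form
\begin{equation}\label{eq:radial}
\phi(x)=a(|x|)x,\qquad a=(1-\chi)a_0+\chi,
\end{equation}
with $a_0(r)=r^{m-1}$, $m>1$, or $a_0(r)=r^{-1}e^{-1/r^2}$. In both cases $a$ is nondecreasing, and $\phi$ is a $C^1$ homeomorphism of $\R^n$. It is the identity outside the unit ball and a smooth diffeomorphism of $\R^n\setminus\{0\}$.

\section{Well-posedness without a lower bound on the Jacobian}

\begin{thm}\label{thm:wp}
Let Assumption \ref{ass} hold, and let $\gamma^2\kappa<\alpha$.
\begin{enumerate}
\item[(i)] Under {\rm(J$_\kappa$)}, equation \eqref{eq:hjb} has a unique weak solution for each $h\in L^2(\mathscr G_T;L^2)$.
\item[(ii)] Under {\rm(T$_\kappa$)}, it has a unique strong solution for each $h\in L^2(\mathscr G_T;H^1)$.
\end{enumerate}
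In each case the norm of the solution is at most a constant times the sum of the norms of $h$ and $f_0$.
\end{thm}

\begin{cor}\label{cor}
Let Assumption \ref{ass} hold. Whatever the jump intensity, the following are true.
\begin{enumerate}
\item[(i)] Theorem \ref{thm:wp}(i) applies if the jump maps are injective and $q(t,x)\le C+q_0(x)$ for a deterministic $q_0\in L^p(\R^n)$. Here $p=n/2$ if $n\ge3$, $1<p<\infty$ if $n=2$, and $p=1$ if $n=1$.
\item[(ii)] Theorem \ref{thm:wp}(ii) applies if, for some $\varepsilon>0$, the preimage under each $\phi_{t,e}$ of every ball of radius $r\le1$ has volume at most $Cr^{n-2+\varepsilon}$. This holds whenever $g(t,e,x)$ is parallel to a unit vector that does not depend on $x$. In particular it always holds when $n=1$.
\end{enumerate}
\end{cor}

We need two lemmas. The first is a version of \cite[Theorem 5.3]{MDST} in which the nonlinearity takes values in the dual space.

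\begin{lem}\label{lem:abs}
Let $\bV\subset\bH\subset\bV^*$ be a Gelfand triple. Let $\mathcal F(t,\cdot):\bV\times\bH\times L^2(\nu;\bH)\to\bV^*$ be predictable and uniformly Lipschitz, with $\mathcal F(\cdot,0)\in M^2(\bV^*)$. Suppose that there are $\varepsilon\in(0,1)$ and $C$ such that, whenever two arguments differ by $(y,z,r)$, the difference $\hat{\mathcal F}$ of the values satisfies
\begin{equation}\label{eq:mono}
2\la\hat{\mathcal F},y\ra\le-\varepsilon\|y\|_\bV^2+(1-\varepsilon)\big(\|z\|_\bH^2+\|r\|_{L^2(\nu;\bH)}^2\big)+C\|y\|_\bH^2 .
\end{equation}
Then for each $h\in L^2(\mathscr G_T;\bH)$ the equation
\[
-dY=\mathcal F(t,Y,Z,R)\,dt-Z\,dW_d-\int_ER\,\tilde\mu(de,dt),\qquad Y(T)=h,
\]
has a unique solution in $\mathcal X=M^2(\bV)\times M^2(\bH)\times M^{\nu,2}(\bH)$. Its norm is at most a constant times the sum of the norms of $h$ and $\mathcal F(\cdot,0)$.
\end{lem}

\begin{proof}
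Let $\Lambda:\bV\to\bV^*$ be the Riesz map. The operators $\mathcal F_\rho(t,y,z,r)=\rho\mathcal F(t,y,z,r)-(1-\rho)\Lambda y$, $0\le\rho\le1$, satisfy \eqref{eq:mono} with the same constants. Consider two solutions with drivers $\mathcal F_\rho+F^i$ and terminal values $h^i$, where $F^i\in M^2(\bV^*)$. It\^o's formula for the squared $\bH$-norm, \eqref{eq:mono} and Gr\"onwall's inequality bound the squared $\mathcal X$-norm of their difference by
\begin{equation}\label{eq:stab}
C\big(\E\|h^1-h^2\|_\bH^2+\|F^1-F^2\|_{M^2(\bV^*)}^2\big),
\end{equation}
uniformly in $\rho$. This gives uniqueness and the stated bound.

The linear equation with driver $-\Lambda y+F$ is solvable in $\mathcal X$ for $F\in M^2(\bH)$ by \cite[Lemma 5.4]{MDST}. By \eqref{eq:stab} and density, it is solvable for $F\in M^2(\bV^*)$. Suppose that the equation with driver $\mathcal F_\rho+F$ is solvable for all such $F$, and treat $\mathcal F_{\rho'}-\mathcal F_\rho$ as part of $F$. By \eqref{eq:stab} this defines a contraction on $\mathcal X$ whenever $|\rho'-\rho|$ is below a fixed positive number. Finitely many steps lead to $\rho=1$.
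\end{proof}

\begin{lem}\label{lem:dual}
Let $\phi:\R^n\to\R^n$ be Borel. If the kernel $G_\beta(|\phi(x)-\phi(y)|)$ defines an operator of norm $\Theta$ on $L^2$, then $\|w\circ\phi\|^2\le\Theta(\|Dw\|^2+\beta\|w\|^2)$ for all $w\in C_c^\infty$.
\end{lem}

\begin{proof}
Let $p$ be bounded with compact support, and let $\varpi$ be the image of $p\,dx$ under $\phi$. By Plancherel's theorem and the Cauchy--Schwarz inequality,
\[
(w\circ\phi,p)^2=\Big(\int w\,d\varpi\Big)^2\le\big(\|Dw\|^2+\beta\|w\|^2\big)\iint G_\beta(|x-y|)\,\varpi(dx)\varpi(dy).
\]
The double integral is at most $\Theta\|p\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wp}]
We apply Lemma \ref{lem:abs} to $\mathcal F=\mathcal L+\cN$. When two arguments differ by $(y,z,r)$, we have the pointwise bound
\begin{equation}\label{eq:N}
|\hat\cN|\le\gamma\int_E|(y+r_e)\circ\phi_{t,e}|\,\nu(de)+C\Big(|y|+|Dy|+|z|+\int_E|r_e|\,\nu(de)\Big).
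\end{equation}
Write $\|r\|_\nu$ for the norm of $L^2(\nu;\bH)$. Let $\mathcal R$ denote any term bounded by $C\|y\|_\bH(\|y\|_\bV+\|z\|_\bH+\|r\|_\nu)$. By Young's inequality, such terms only change the constants in \eqref{eq:mono}.

(i) Take $\bV=H^1$ and $\bH=L^2$. Integration by parts gives, for small $\varepsilon>0$,
\begin{align}
2\la\mathcal L(t,y,z),y\ra&=-\|\hat\sigma^\top Dy\|^2-\|\sigma_d\cdot Dy\|^2-2(z,\sigma_d\cdot Dy)+\mathcal R\notag\\
&\le-(\alpha-C\varepsilon)\|Dy\|^2+(1-\varepsilon)\|z\|^2+\mathcal R.\label{eq:L}
\end{align}
By injectivity and the area formula, $\int|v\circ\phi_{t,e}|^2|\det D\phi_{t,e}|\,dx\le\|v\|^2$ for $v\in L^2$. The inequality in (J$_\kappa$) extends to $H^1$ by Fatou's lemma. Hence, for $v\in L^2(\nu;L^2)$ and $w\in H^1$,
\[
\int_E\int_{\R^n}|v_e\circ\phi_{t,e}|\,|w|\,dx\,\nu(de)\le\|v\|_\nu\Big(\int qw^2dx\Big)^{1/2}\le\sqrt\kappa\,\|v\|_\nu\big(\|Dw\|^2+\beta\|w\|^2\big)^{1/2}.
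\]
With \eqref{eq:N}, this shows that $\cN$ is Lipschitz with values in $H^{-1}$, so weak solutions are exactly the solutions in $\mathcal X$. It also gives
\[
2\la\hat\cN,y\ra\le2\gamma\sqrt\kappa\,\|r\|_\nu\|Dy\|+\mathcal R\le(1-\varepsilon)\|r\|_\nu^2+\frac{\gamma^2\kappa}{1-\varepsilon}\|Dy\|^2+\mathcal R.
\]
Since $\gamma^2\kappa<\alpha$, adding \eqref{eq:L} with $\varepsilon$ small proves \eqref{eq:mono}.

(ii) Take $\bV=H^2$ and $\bH=H^1$ with $\|y\|_\bH^2=\|Dy\|^2+\beta\|y\|^2$. Then $\bV^*=L^2$, with $\la F,y\ra=(F,\beta y-\Delta y)$. We may increase $\beta$ without affecting (T$_\kappa$). For bounded Lipschitz $c$ and $v,v'\in H^1$, the identity $D_ivD_kv'-D_kvD_iv'=D_k(v'D_iv)-D_i(v'D_kv)$ gives
\[
\Big|\int c\,(D_ivD_kv'-D_kvD_iv')\,dx\Big|\le C\|Dc\|_\infty\|Dv\|\,\|v'\|.
\]
Use this with $v'=D_ky$ and with $v=D_jy$ or $v=z$. Since $\|D^2y\|=\|\Delta y\|$, we get
\begin{align*}
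2\la\mathcal L(t,y,z),y\ra&=-\sum_k\big\{\|\sigma^\top DD_ky\|^2+2(D_kz,\sigma_d\cdot DD_ky)\big\}+\mathcal R\\
&\le-(\alpha-C\varepsilon)\|\Delta y\|^2+(1-\varepsilon)\|z\|_\bH^2+\mathcal R.
\end{align*}
By (T$_\kappa$) and the Cauchy--Schwarz inequality, $\|\int_E|v_e\circ\phi_{t,e}|\,\nu(de)\|\le\sqrt\kappa\,\|v\|_\nu$. So \eqref{eq:N} shows that $\cN$ is Lipschitz with values in $L^2$, and that
\[
2\la\hat\cN,y\ra\le2\gamma\sqrt\kappa\,\|r\|_\nu\|\Delta y\|+C_1\beta^{-1/2}\big(\|z\|_\bH+\|r\|_\nu\big)\|\Delta y\|+\mathcal R,
\]
with $C_1$ independent of $\beta$. Choosing first $\varepsilon$ small and then $\beta$ large proves \eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Split $q_0$ into a bounded function and one of small $L^p$ norm. H\"older's inequality and the embedding $H^1\subset L^{2p'}$, where $p'$ is the conjugate exponent, give (J$_\kappa$) for every $\kappa>0$.

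(ii) Summing over a grid of cubes of diameter $\min(\sqrt s,1)$ gives $\int\Gamma_{2s}(\phi_{t,e}(x)-y)\,dx\le C(1+s^{-1+\varepsilon/2})$ for all $y$. By Schur's test, the constant of Lemma \ref{lem:dual} satisfies
\[
\Theta\le C\int_0^\infty e^{-\beta s}(1+s^{-1+\varepsilon/2})\,ds\longrightarrow0\qquad(\beta\to\infty).
\]
Thus (T$_\kappa$) holds for every $\kappa>0$. If $g$ has a fixed direction, the preimage of a ball of radius $r$ lies in a tube of radius $r$ and bounded length, so we may take $\varepsilon=1$.
\end{proof}

A trace inequality is also necessary for the estimate of Theorem \ref{thm:wp}(ii). Note that \eqref{eq:model} makes sense for every bounded Lipschitz $g$ when $P$ takes values in $C_c^\infty$.

\begin{prop}\label{prop:nec}
Let $g$ be bounded and Lipschitz. Suppose that $\|V\|_{M^2(H^2)}\le C\|f\|_{M^2(L^2)}$ for all strong solutions of \eqref{eq:model} for which $P$ takes values in $C_c^\infty$. Then {\rm(T$_\kappa$)} holds for some $\kappa$.
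\end{prop}

\begin{proof}
Fix a smooth $\zeta$ with $\zeta(0)=1$ and $\zeta=0$ on $[T/2,\infty)$. Given $w\in C_c^\infty$, put $v(s)=\zeta(s)\,\Gamma_s*w$. Let $P(t)=w$ for $t\le\tau_1\wedge(T/2)$, and $P(t)=0$ afterwards. Before $\tau_1$ set $f=0$ and
\[
V(t)=\lambda\int_0^{(T/2-t)^+}\Gamma_s*(w\circ\phi)\,ds .
\]
If $\tau_1\le T/2$, set $V(t)=v(t-\tau_1)$ and $f=-(\partial_t+\frac12\Delta)V$ between $\tau_1$ and $\tau_2$. In all other cases set $V=f=0$.

This is a strong solution, and $\|f\|_{M^2(L^2)}\le C\|w\|_1$ by Plancherel's theorem. Since $\int_0^{T/4}e^{-s|\xi|^2/2}ds\ge c(1+|\xi|^2)^{-1}$, we have $\|V(t)\|_2\ge c\|w\circ\phi\|$ for $t<\tau_1\wedge(T/4)$. Hence $\|w\circ\phi\|\le C\|w\|_1$.
\end{proof}

The constant $\kappa$ is proportional to $\lambda$. So the strong estimate for \eqref{eq:model} holds at some positive intensity if and only if composition with $\phi$ is bounded from $H^1$ to $L^2$.

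\section{Non-uniqueness of weak solutions}

In this section $\phi$ is given by \eqref{eq:radial} with $a_0(r)=r^{m-1}$. Then
\[
\det D\phi(x)=m|x|^\delta\quad\text{for }|x|\le\tfrac12,\qquad\delta:=n(m-1).
\]

\begin{thm}\label{thm:weak}
Let $n\ge1$ and $T>0$.
\begin{enumerate}
\item[(i)] Suppose that $\delta>2$, or that $\delta=2$ and $\lambda$ exceeds a constant depending only on $n$. Then \eqref{eq:model} with $f=0$ has an infinite-dimensional space of weak solutions. For these solutions $P\circ\phi\in M^2(H^{-1})$, and almost surely $V(t),P(t)\in C_c^\infty(\R^n\setminus\{0\})$ for all $t$.
\item[(ii)] Suppose that $n\ge2$ and $\delta<2$, or that $n\ge3$, $\delta=2$ and $\lambda<m(n-2)^2/4$. Then \eqref{eq:model} has a unique weak solution for every $f\in M^2(L^2)$.
\end{enumerate}
\end{thm}

The idea of (i) is to drive the solution to zero at the point $x$ within time $|x|^2$. The forcing needed for this is supplied by the term $\lambda P\circ\phi$, which determines $P$. If a jump does occur, we start again from $P$. Each step loses two derivatives. But $\phi$ is a dilation in the variable $\ln|x|$, and in a Gevrey norm the dilation recovers the loss.

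Let $\partial=x\cdot D$. For $r\le\frac12$, let $\mathscr W_r$ be the space of smooth functions of the form $w(x)=\mathsf w(\ln|x|)\,x_1/|x|$ with compact support in $\{0<|x|\le r\}$. On this space $\partial$ acts by differentiating $\mathsf w$, and
\begin{equation}\label{eq:lap}
\Delta=|x|^{-2}\big(\partial^2+(n-2)\partial-(n-1)\big).
\end{equation}
Define
\[
[w]=\sum_{j\ge0}\frac{\|\partial^jw\|}{(j!)^2}.
\]
Fix a Gevrey function $\eta$ of order $3/2$, so that $|\eta^{(j)}|\le C^{j+1}(j!)^{3/2}$, with $\eta=0$ on $(-\infty,0]$ and $\eta=1$ on $[1,\infty)$. For $w\in\mathscr W_r$ and $s>0$ put
\[
v_w(s,x)=\eta\Big(\ln\frac{|x|}{\sqrt s}\Big)w(x),\qquad F_w=-\big(\partial_s+\tfrac12\Delta\big)v_w,\qquad P_w(s)=\lambda^{-1}F_w(s)\circ\phi^{-1}.
\]
Then $v_w(s)=w$ for small $s$, so all three functions extend smoothly to $s=0$. They vanish for $s\ge r^2$, and $P_w(s)\in\mathscr W_{r^m}$.

\begin{lem}\label{lem:step}
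Let $\delta\ge2$. There is $C_0=C_0(n,m)$ such that, for $r\le\frac12$ and $w\in\mathscr W_r$,
\begin{align}
\lambda\int_0^\infty[P_w(s)]^2ds&\le\frac{C_0r^{\delta-2}}{\lambda}\,[w]^2,\label{eq:contr}\\
\int_0^\infty\Big(\|v_w(s)\|_1^2+\big\||x|F_w(s)\big\|^2\Big)ds&\le C_0[w]^2.\label{eq:energy}
\end{align}
\end{lem}

\begin{proof}
Put $\xi=\ln(|x|/\sqrt s)$, so that $\partial\xi=1$ and $|x|^{-2}=s^{-1}e^{-2\xi}$. By \eqref{eq:lap},
\[
F_w=\frac1{2s}\Big\{\eta'(\xi)w-e^{-2\xi}\big(\partial^2+(n-2)\partial-(n-1)\big)\big(\eta(\xi)w\big)\Big\}=\frac1s\sum_{i=0}^2\eta_i(\xi)\,\partial^iw .
\]
Because $\eta'$ is supported in $[0,1]$, the coefficients satisfy $|\eta_i^{(k)}(\xi)|\le c_ke^{-2\xi}\mathbf 1_{\{\xi>0\}}$ with $c_k=C^{k+1}(k!)^{3/2}$. Leibniz's rule gives
\begin{equation}\label{eq:ptw}
|\partial^jF_w(s,x)|\le|x|^{-2}\,\mathbf 1_{\{s<|x|^2\}}\,B_j(x),\qquad B_j:=\sum_{i=0}^2\sum_{k=0}^j\binom jkc_k\,|\partial^{i+j-k}w| .
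\end{equation}
Since $\ln|\phi(x)|=m\ln|x|$ on the support of $w$, we have $\partial^jP_w=\lambda^{-1}m^{-j}(\partial^jF_w)\circ\phi^{-1}$. Changing variables and integrating first in $s$, we obtain
\[
\int_0^\infty\|\partial^jP_w(s)\|^2ds=\frac{m^{1-2j}}{\lambda^2}\int_{\R^n}\int_0^\infty|\partial^jF_w|^2|x|^\delta\,ds\,dx\le\frac{m^{1-2j}r^{\delta-2}}{\lambda^2}\|B_j\|^2 .
\]
By Minkowski's inequality, \eqref{eq:contr} follows once we show that $\sum_jm^{-j}(j!)^{-2}\|B_j\|\le C[w]$. As $\binom jk(j!)^{-2}\le(k!)^{-2}((j-k)!)^{-2}$, this sum is at most
\[
\Big(\sum_k\frac{c_k}{(k!)^2}\Big)\sum_{i=0}^2\sum_j\frac{m^{-j}\|\partial^{i+j}w\|}{(j!)^2}\le3\Big(\sum_k\frac{c_k}{(k!)^2}\Big)\Big(\sup_j\frac{(j+2)^4}{m^j}\Big)[w].
\]
Both factors in parentheses are finite, the second because $m>1$.

For \eqref{eq:energy}, use \eqref{eq:ptw} with $j=0$ and the bound
\[
|v_w|+|Dv_w|\le C|x|^{-1}\mathbf 1_{\{s<|x|^2\}}\big(|\mathsf w|+|\mathsf w'|\big)(\ln|x|).
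\]
Integrate first in $s$, and note that $\|\mathsf w^{(i)}(\ln|\cdot|)\|=\sqrt n\,\|\partial^iw\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
(i) Assume that $\delta>2$, or that $\delta=2$ and $\lambda>C_0$. Choose $r\le\frac12$ so small that, with $r_k=r^{m^k}$,
\[
\theta:=C_0r^{\delta-2}/\lambda<1\qquad\text{and}\qquad\sum_{k\ge0}r_k^2\le T .
\]
Take $w_0\in\mathscr W_r$ with $[w_0]<\infty$. Such functions form an infinite-dimensional space, since every Gevrey profile of order $3/2$ with compact support in $(-\infty,\ln r]$ is allowed. Define recursively
\begin{gather*}
V(t)=v_{w_k}(t-\tau_k)\ \text{ on }[\tau_k,\tau_{k+1}),\qquad P(t)=P_{w_k}(t-\tau_k)\ \text{ on }(\tau_k,\tau_{k+1}],\\
w_{k+1}=P(\tau_{k+1})\in\mathscr W_{r_{k+1}},
\end{gather*}
and put $P(0)=0$. Then $V$ is adapted and c\`adl\`ag, and $P$ is predictable. Between jumps $-(\partial_t+\frac12\Delta)V=\lambda P\circ\phi$, and $V(\tau_k)=P(\tau_k)$ for $k\ge1$. There are finitely many jumps in $[0,T]$, so the differential equation in \eqref{eq:model} holds classically along almost every path.

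Suppose that $V(t)\ne0$ for some $t\in[\tau_k,\tau_{k+1})$. Then $t-\tau_k<r_k^2$, and $\tau_{j+1}-\tau_j<r_j^2$ for every $j<k$. Hence $t<T$, which proves $V(T)=0$.

The gap $\tau_{k+1}-\tau_k$ is independent of $w_k$ and has density at most $\lambda$. By \eqref{eq:contr}, $\E\big([w_{k+1}]^2\big)\le\theta\,\E\big([w_k]^2\big)$. Summing \eqref{eq:contr} and \eqref{eq:energy} over $k$ gives
\[
\E\int_0^T\Big(\|V\|_1^2+\|P\|^2+\big\||x|\,(P\circ\phi)\big\|^2\Big)dt\le C\sum_{k\ge0}\theta^k[w_0]^2<\infty .
\]
So $(V,0,P-V(\cdot-))$ is a weak solution. It depends linearly on $w_0$, and $V(0)=w_0$.

Finally, $P\circ\phi$ is odd in $x_1$. The odd part $w_o$ of any $w\in H^1$ satisfies Hardy's inequality $\|w_o/x_1\|\le2\|Dw\|$. Therefore $\|P\circ\phi\|_{H^{-1}}\le2\||x|\,(P\circ\phi)\|$.

(ii) Here $q\le C+\lambda m^{-1}|x|^{-\delta}\mathbf 1_{\{|x|\le1\}}$. If $n\ge2$ and $\delta<2$, Corollary \ref{cor}(i) applies. If $n\ge3$ and $\delta=2$, Hardy's inequality gives (J$_\kappa$) with $\kappa=4\lambda/(m(n-2)^2)<1$. The proof of Theorem \ref{thm:wp} applies in the filtration of $N$ with the Brownian terms deleted.
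\end{proof}

\begin{rmk}
For any $0<p<n/2$ we can choose $2<\delta<n/p$. Then $q\le C+q_0$ with $q_0\in L^p$, and uniqueness fails at every intensity. So the exponent $n/2$ in Corollary \ref{cor}(i) is optimal for $n\ge3$, and for $n=2$ only $p=1$ is undecided. The case $\delta=2$ shows that $L^{n/2}$ cannot be replaced by weak $L^{n/2}$.

Taking $m=3$ for $n\ge2$, or $m=5$ for $n=1$, gives counterexamples with $g\in C_c^\infty$. For $n\le2$, preimages of balls of radius $r\le1$ have volume at most $Cr^{n/m}$, so Corollary \ref{cor}(ii) applies. These equations have exactly one strong solution and infinitely many weak ones.
\end{rmk}

\section{A critical intensity for strong solutions}

In this section $n=2$, and $\phi$ is given by \eqref{eq:radial} with $a_0(r)=r^{-1}e^{-1/r^2}$. It is a $C^\infty$ homeomorphism, with $|\phi(x)|=e^{-1/|x|^2}$ for $|x|\le\frac12$. Also $e^{-1/r^2}\le a(r)\le1$ for all $r>0$. We shall see that $\phi$ satisfies a trace inequality, so strong solutions are defined at every intensity.

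\begin{thm}\label{thm:crit}
For every $T>0$, equation \eqref{eq:model} with this jump map has the following properties.
\begin{enumerate}
\item[(i)] If $\lambda<1/\ln4$, there is a unique strong solution for every $f\in M^2(L^2)$.
\item[(ii)] If $\lambda=1/\ln4$, there is at most one strong solution, and for some $f\in M^2(L^2)$ there is none.
\item[(iii)] If $\lambda>1/\ln4$, there is a strong solution with $f=0$, $V\ge0$, and $V(0,x)>0$ for almost every $x$.
\end{enumerate}
\end{thm}

We expand solutions in the number of jumps. Square norms then involve two particles that diffuse independently and jump together. The constant $\ln4$ is the growth factor per jump for this pair.

\subsection{Estimates for two particles}

For $p\in L^2(\R^2)$ and $s>0$ put
\[
A_sp(y)=\int_{\R^2}\Gamma_s(y-\phi(x))\,p(x)\,dx .
\]
This is the density obtained from $p$ by one jump followed by diffusion for time $s$. For $z=(x,y)\in\R^2\times\R^2$ let $|z|_*=\max(|x|,|y|)$. For $0<r\le\infty$ and $p\ge0$ define
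\[
Q_r(z)=|z|_*^{-2}\,\mathbf 1_{\{|z|_*\le r\}},\qquad\cQ_r(p)=\iint Q_r(x,y)p(x)p(y)\,dx\,dy,
\]
and write $Q=Q_\infty$, $\cQ=\cQ_\infty$. Since $\int Q(x,y)|y|^{-1}dy=4\pi|x|^{-1}$, Schur's test gives
\begin{equation}\label{eq:schur}
\cQ_r(p)\le\cQ(p)\le4\pi\|p\|^2 .
\end{equation}

\begin{lem}\label{lem:two}
There is $\beta_0$ such that, for all $0\le p\in L^2$,
\begin{align}
\int_0^\infty e^{-\beta s}\|A_sp\|^2ds&\le\frac4\beta\|p\|^2+\frac1{2\pi}\cQ(p)&&(\beta>0),\label{eq:U1}\\
\int_0^\infty e^{-\beta s}\cQ(A_sp)\,ds&\le(\ln4)\,\cQ(p)&&(\beta\ge\beta_0),\label{eq:U2}\\
\int_0^{r^2/4}\cQ_{r/2}(A_sp)\,ds&\ge(1-\epsilon(r))(\ln4)\,\cQ_r(p)&&(0<r\le\tfrac12),\label{eq:Lo}
\end{align}
where $\epsilon(r)=r^2(\ln(2/r)+2)$.
\end{lem}

\begin{proof}
The left side of \eqref{eq:U1} equals $\iint G_\beta(|\phi(x)-\phi(y)|)p(x)p(y)\,dx\,dy$. If $|y|\le|x|$ and $0\le c\le1$, then
\[
|x-y|\le|x-cy|+|x|-c|y|\le2|x-cy| .
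\]
As $a$ is nondecreasing, this gives $|\phi(x)-\phi(y)|\ge\frac12a(|z|_*)|x-y|$ for all $z=(x,y)$. In the plane,
\[
0\le-rG_\beta'(r)\le\int_0^\infty\frac{r^2}{8\pi s^2}\,e^{-r^2/(4s)}ds=\frac1{2\pi}.
\]
Consequently
\begin{equation}\label{eq:ker}
G_\beta(|\phi(x)-\phi(y)|)\le G_\beta\big(\tfrac12|x-y|\big)+\frac1{2\pi}\ln\frac1{a(|z|_*)}\le G_\beta\big(\tfrac12|x-y|\big)+\frac{Q(z)}{2\pi}.
\end{equation}
The first term is a convolution kernel of mass $4/\beta$. This proves \eqref{eq:U1}.

Let $B$ be a standard Brownian motion in $\R^4$. For $z=(x,y)\ne0$ put $\zeta=(\phi(x),\phi(y))$ and $\varrho=|\zeta|_*=a(|z|_*)|z|_*$. Then
\[
\cQ_r(A_sp)=\iint\E Q_r(\zeta+B_s)\,p(x)p(y)\,dx\,dy,
\]
so it suffices to compare kernels. The variable $|B_s|_*^2/(2s)$ is the maximum of two independent standard exponential variables. Therefore
\begin{equation}\label{eq:ln2}
\E Q(B_s)=\frac1{2s}\int_0^\infty\frac{2(e^{-t}-e^{-2t})}{t}\,dt=\frac{\ln2}{s}.
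\end{equation}

\emph{Upper bound.} We claim that
\[
\E Q(\zeta+B_s)\le\min\Big(\frac{\ln2}s,\ \frac2{\varrho^2}\Big).
\]
The first bound holds because the superlevel sets of $Q$ are products of centred discs, and translating a centred disc decreases its Gaussian measure. The second holds because $Q\le2|\cdot|^{-2}$ and $|\cdot|^{-2}$ is superharmonic in $\R^4$.

Let $J=\int_0^\infty e^{-\beta s}\E Q(\zeta+B_s)\,ds$, so that $J\le2/(\beta\varrho^2)$. Suppose first that $|z|_*\le\frac12$, in which case $\ln\varrho^{-2}=2Q(z)$. If $\beta\varrho^2\le1$, splitting the integral at $s=\varrho^2$ gives
\[
J\le2+(\ln2)\Big(1+\ln\frac1{\beta\varrho^2}\Big)\le(\ln2)\ln\varrho^{-2}=(\ln4)\,Q(z),
\]
provided that $\ln\beta\ge1+2/\ln2$. If $\beta\varrho^2>1$, then $J\le2\le(\ln4)Q(z)$. Suppose next that $|z|_*>\frac12$. Then $\varrho\ge a(\frac12)|z|_*$, so $J\le2\beta^{-1}a(\frac12)^{-2}Q(z)$, which is at most $(\ln4)Q(z)$ for large $\beta$. This proves \eqref{eq:U2}.

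\emph{Lower bound.} Since $Q$ is even and $|\zeta|^2\le2\varrho^2$, \eqref{eq:ln2} gives
\[
\E Q(\zeta+B_s)=e^{-|\zeta|^2/(2s)}\,\E\big[Q(B_s)\cosh(\zeta\cdot B_s/s)\big]\ge\frac{\ln2}s-\frac{\varrho^2}{s^2}.
\]
Also $Q_{r/2}\ge Q-4/r^2$. Let $|z|_*\le r\le\frac12$, so that $\varrho\le e^{-1/r^2}\le r/2$. Integrating over $\varrho^2\le s\le r^2/4$ yields
\[
\int_0^{r^2/4}\E Q_{r/2}(\zeta+B_s)\,ds\ge(\ln2)\ln\frac{r^2}{4\varrho^2}-2=(\ln4)\Big(Q(z)-\ln\frac2r\Big)-2 .
\]
As $Q(z)\ge r^{-2}$, the right side is at least $(1-\epsilon(r))(\ln4)Q(z)$. This proves \eqref{eq:Lo}.
\end{proof}

By \eqref{eq:schur}, \eqref{eq:ker} and Lemma \ref{lem:dual}, for every $\beta>0$,
\begin{equation}\label{eq:trace}
\|w\circ\phi\|^2\le(2+4/\beta)\big(\|Dw\|^2+\beta\|w\|^2\big).
\end{equation}

\subsection{Expansion in the number of jumps}

A process $F$ that is predictable in the filtration of $N$ has the form $F(t)=F_k(\tau_1,\dots,\tau_k,t)$ on $(\tau_k,\tau_{k+1}]$, with deterministic functions $F_k$. Write $\mathbf t=(t_1,\dots,t_k)$ and $\Sigma_k=\{0<t_1<\dots<t_k<t<T\}$, with $t_0=0$. Let $\mathscr H$ be $M^2(L^2)$ with the equivalent norm
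\[
\|F\|_{\mathscr H}^2=\E\int_0^Te^{\lambda t}\|F(t)\|^2dt=\sum_{k\ge0}\lambda^k\int_{\Sigma_k}\|F_k(\mathbf t,t)\|^2\,d\mathbf t\,dt .
\]
It is the orthogonal sum of the subspaces $\mathscr H_k$ of processes that vanish outside $(\tau_k,\tau_{k+1}]$.

For $F\in\mathscr H$ define $V$ on $[\tau_k,\tau_{k+1})$ and $P$ on $(\tau_k,\tau_{k+1}]$ through the functions
\begin{equation}\label{eq:duh}
V_k(\mathbf t,t)=\int_t^T\Gamma_{s-t}*F_k(\mathbf t,s)\,ds,\qquad P_k(\mathbf t,t)=\int_t^T\Gamma_{s-t}*F_{k+1}(\mathbf t,t,s)\,ds .
\end{equation}
Plancherel's theorem gives
\[
\int_{t_k}^T\|V_k(\mathbf t,t)\|_2^2\,dt\le C\int_{t_k}^T\|F_k(\mathbf t,s)\|^2ds,\qquad\|P_k(\mathbf t,t)\|_1^2\le C\int_t^T\|F_{k+1}(\mathbf t,t,s)\|^2ds .
\]
So $V\in M^2(H^2)$ and $P\in M^2(H^1)$. Since $P_k(\mathbf t,t)=V_{k+1}(\mathbf t,t,t)$, this pair solves
\[
-dV=\big(\tfrac12\Delta V+F\big)dt-\big(P-V(t-)\big)dN,\qquad V(T)=0 .
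\]
By Lemma \ref{lem:abs} it is the only strong solution of this equation.

Put $\cK F=\lambda P\circ\phi$. By \eqref{eq:trace}, $\cK$ is bounded on $\mathscr H$. It preserves positivity, maps $\mathscr H_{k+1}$ into $\mathscr H_k$, and vanishes on $\mathscr H_0$. Formula \eqref{eq:duh} is a bijection between the strong solutions of \eqref{eq:model} and the solutions $F\in\mathscr H$ of
\begin{equation}\label{eq:fix}
F=\cK F+f .
\end{equation}

\begin{lem}\label{lem:pow}
Let $\theta=\sqrt{\lambda\ln4}$. Let $\bar p\in\mathscr H_0$ be the indicator function of $\{|x|\le1,\ t\le\tau_1\wedge(T/2)\}$. There are $c,C>0$ such that, for all $j\ge0$,
\[
\|\cK^j\|\le C\theta^j\qquad\text{and}\qquad\|(\cK^*)^j\bar p\|_{\mathscr H}\ge c\,\theta^j .
\]
\end{lem}

\begin{proof}
By \eqref{eq:duh} and Fubini's theorem, the adjoint is given by $(\cK^*F)_0=0$ and
\[
(\cK^*F)_{k+1}(\mathbf t,t,s)=A_{s-t}F_k(\mathbf t,t).
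\]
Hence
\begin{equation}\label{eq:pow}
\|(\cK^*)^jF\|_{\mathscr H}^2=\lambda^j\sum_{k\ge0}\lambda^k\int_{\Sigma_k}I_j\big(T-t,F_k(\mathbf t,t)\big)\,d\mathbf t\,dt,
\end{equation}
where
\[
I_j(t,p)=\int_{s_i>0,\ s_1+\dots+s_j<t}\|A_{s_j}\cdots A_{s_1}p\|^2\,ds_1\cdots ds_j .
\]

For the upper bound we may take $p\ge0$, because $|A_sp|\le A_s|p|$. Fix $\beta\ge\max(\beta_0,4)$. Let $x_j$ and $y_j$ be the integrals of $\|A_{s_j}\cdots A_{s_1}p\|^2$ and $\cQ(A_{s_j}\cdots A_{s_1}p)$ against $e^{-\beta(s_1+\dots+s_j)}$ over $(0,\infty)^j$. By \eqref{eq:U2} and \eqref{eq:schur}, $y_j\le4\pi(\ln4)^j\|p\|^2$. By \eqref{eq:U1}, $x_{j+1}\le x_j+y_j/(2\pi)$. Since $\ln4>1$, it follows that
\[
I_j(T,p)\le e^{\beta T}x_j\le C(\ln4)^j\|p\|^2 .
\]

For the lower bound, let $p$ be the indicator function of the unit disc and let $r_k=2^{-k}r_0$. Choose $r_0\le\frac12$ so small that $\sum_kr_k^2<T$ and $\sum_k\epsilon(r_k)\le\frac12$. Restrict the integral defining $I_j(T/2,p)$ to $s_{k+1}<r_k^2/4$ for $0\le k<j$. By \eqref{eq:schur}, the squared norm in the integrand dominates $(4\pi)^{-1}\cQ_{r_j}$. Applying \eqref{eq:Lo} to $s_j,\dots,s_1$ in turn gives
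\[
I_j(T/2,p)\ge\frac{(\ln4)^j}{4\pi}\prod_{k<j}\big(1-\epsilon(r_k)\big)\,\cQ_{r_0}(p)\ge\frac{(\ln4)^j}{8\pi}\,\cQ_{r_0}(p).
\]
Both assertions now follow from \eqref{eq:pow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
(i) If $\theta<1$, the series $\sum_j\cK^j$ converges in norm, so \eqref{eq:fix} is uniquely solvable.

For the other two cases define the nonnegative processes
\[
f^j=\frac{(\cK^*)^j\bar p}{\|(\cK^*)^j\bar p\|_{\mathscr H}^2}\in\mathscr H_j,\qquad F^j=\sum_{i=0}^j\cK^if^j .
\]
The terms $\cK^if^j\in\mathscr H_{j-i}$ are orthogonal, and $\cK^{j+1}f^j=0$. Together with Lemma \ref{lem:pow}, this gives, for $0\le i\le j$,
\begin{equation}\label{eq:approx}
(I-\cK)F^j=f^j,\qquad\|\cK^if^j\|_{\mathscr H}\le C\theta^{i-j},\qquad\big\la\cK^if^j,(\cK^*)^{j-i}\bar p\big\ra_{\mathscr H}=1 .
\end{equation}

(ii) Let $\theta=1$, so that the powers of $\cK$ are uniformly bounded. Suppose that $F=\cK F$, and let $\Pi_k$ be the projection onto $\mathscr H_k$. Then $\Pi_kF=\cK^j\Pi_{k+j}F\to0$ as $j\to\infty$, so $F=0$. This proves uniqueness.

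The last identity in \eqref{eq:approx} gives $\|\cK^if^j\|_{\mathscr H}\ge c$. Thus $\|F^j\|_{\mathscr H}\ge c\sqrt j$, while $f^j$ stays bounded. So the injective operator $I-\cK$ has no bounded inverse. By the open mapping theorem it is not onto.

(iii) Let $\theta>1$. By \eqref{eq:approx}, the sequence $F^j$ is bounded, $(I-\cK)F^j\to0$, and $\la F^j,\bar p\ra_{\mathscr H}=1$. A weak limit point $F$ satisfies $F\ge0$, $F=\cK F$ and $\la F,\bar p\ra_{\mathscr H}=1$. In particular its component $F_0$ is nonzero. The corresponding strong solution has $V\ge0$, and $V(0)=\int_0^T\Gamma_s*F_0(s)\,ds$ is strictly positive.
\end{proof}

\begin{rmk}
By \eqref{eq:trace}, condition (T$_\kappa$) holds for every $\kappa>2\lambda$. Theorem \ref{thm:wp} therefore covers $\lambda<\frac12$, whereas the true threshold is $1/\ln4\approx0.72$. It follows that the hypothesis $\gamma^2\kappa<\alpha$ of Theorem \ref{thm:wp}(ii) cannot be replaced by $\gamma^2\kappa<c\,\alpha$ for any $c>1/\ln2\approx1.44$.
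\end{rmk}

\begin{rmk}
The threshold is invisible to the deterministic equation $-\partial_tV=\frac12\Delta V+\lambda V\circ\phi+f$. By \eqref{eq:trace} its nonlocal term is of lower order, so it is well posed in $L^2(0,T;H^2)$ for every $\lambda$. The solution in Theorem \ref{thm:crit}(iii) is therefore random, although the coefficients and the data are deterministic.
\end{rmk}

\section{Conclusion}

The lower bound on the Jacobian in the Sobolev theory of stochastic HJB equations with jumps can be relaxed, but one degenerate point can destroy uniqueness. For weak solutions and injective jump maps in dimension $n\ge3$, the optimal Lebesgue exponent for the reciprocal Jacobian is $n/2$. For strong solutions, invertibility can be replaced by a trace inequality. Its constant then competes with the diffusion, and in the planar example the transition occurs at intensity $1/\ln4$.

The counterexamples lie within the setting of \cite{MDST}, apart from its Assumption 2.4. The positive results are narrower than that setting: they require bounded coefficients and a jump coefficient that does not depend on the control. We have not identified the Sobolev solution of the nonlinear equation with the value function. For weak solutions, we have not determined the optimal exponent when $n=1$, the endpoint $p=1$ when $n=2$, or the exact critical intensity when $\delta=2$.

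\end{document}
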